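# Failure Probability of Biased Stochastic Gradient Descent under Local Geometry, with Sharp Laws for the LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for stochastic policy gradient on the linear quadratic regulator (LQR) hold on an event on which every iterate is stabilizing. We determine how likely this event is to fail. We prove upper and lower bounds with matching exponents for every stabilizable plant, every non-increasing sequence of small step sizes, every bounded bias, and a two-parameter family of noise distributions. For Gaussian gradient noise and a constant step size $\eta$, the failure probability over polynomial horizons is $\exp(-\Theta(\eta^{-4/3}))$, a scale that no argument based on a fixed sublevel set can reach. For step sizes $\eta(i+1)^{-\kappa}$ with $0<\kappa<\frac12$, the probability of ever failing is $\exp(-\Theta(\eta^{-4/(3-2\kappa)}))$. A phase transition in the tails and the growth of the noise decides whether the blow-up of the cost improves the exponent at all. We compute the exact constant for $\kappa>\frac12$, and the exact lifetime for scalar plants. Finally, we treat two data-driven estimators. The direct method fails with probability $\exp(-\Theta(1/\eta))$, whereas the indirect method fails with probability at least of order $\sqrt\eta$.

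## 1. Introduction

Policy gradient (PG) methods adjust a controller using gradients estimated from data. In control, a bad update can do more harm than slowing convergence, because it can produce a destabilizing controller. Convergence theorems exclude this outcome by restricting to an event of probability $1-\delta$. For deployment, one needs to know the true size of $\delta$ and how it depends on the step size.

### Stochastic policy gradient for the LQR

The LQR cost is gradient dominated and tends to infinity at the boundary of the set of stabilizing gains [2]. Analyses of stochastic PG use these properties to confine the iterates to a sublevel set with a fixed probability [3, 4]. Li and Xie [5] establish convergence with high probability, and robustness to deterministic gradient errors is studied in [6].

Our starting point is the work of Song, Weissmann, Staudigl and Iannelli [1]. Building on [7], they confine all iterates of biased stochastic gradient descent (SGD) to a sublevel set, and apply the result to a direct and an indirect gradient estimator. They require square-summable step sizes and a summable accumulated bias. For an initial step size $\eta$, their conditions give a failure probability of order $\eta$, plus an identification term for the indirect method.

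These stochastic guarantees are upper bounds. To our knowledge, the actual probability of producing a destabilizing gain has not been determined.

### Exit problems for stochastic gradient descent

Exponential bounds on leaving a fixed neighborhood of an attractor are classical [8]. Freidlin–Wentzell theory [9], developed for SGD in [10], gives probabilities of the form $\exp(-V/\eta)$. For isotropic Gaussian noise, $V$ is proportional to the height that the iterates must climb. With subexponential jumps, exit is instead caused by a single large jump [11].

For the LQR the height is infinite, so the classical theory does not give even the order of the exponent. Yet the iterates do exit, since a discrete step can cross an infinite barrier. A related instability of discretized diffusions is known for rapidly growing potentials [12].

### Contributions

Theorem 3.2 is a confinement bound under local geometry in which the confining level grows as the step size shrinks. It needs neither square-summable steps nor a vanishing bias.

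Our main result, Theorem 4.4, shows that the resulting exponents are sharp for every LQR problem. Suppose the noise has tails $\exp(-\|w\|^p)$ and a scale proportional to the $\alpha$-th power of the cost. Then the blow-up of the cost improves the order of the exponent exactly when $(2-\alpha)p\ge3$. Theorems 4.6 and 4.7 give exact constants for Gaussian noise. Theorems 4.8 and 4.9 treat the two algorithms of [1] and show that their ranking by sample efficiency is reversed when they are ranked by reliability at small step sizes.

We use exponential supermartingales as in [13], and the standard large-deviation device of forcing the iterates along a path [9]. Theorem 3.2 is proved in the main text, and the remaining proofs are in the Appendix.

### Notations

The norm $\|\cdot\|$ is Euclidean, and is the Frobenius norm for matrices. We write $a\lesssim b$ if $a\le\bar c\,b$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c,\bar c$ may change between lines. They may depend on the problem, the initial point and the oracle parameters, but not on the step sizes or the horizon. For step sizes $\eta(i+1)^{-\kappa}$, they may also depend on $\kappa$.

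## 2. Preliminaries

Let $\mathcal X$ be a finite-dimensional inner product space. Let $f:\mathcal X\to[0,\infty]$ be continuously differentiable on its open domain, with minimum $f^*$. Write $\mathcal S(J):=\{f\le J\}$. Fix an initial point $X_0$ and a finite level $J_0\ge f(X_0)$.

**Assumption 2.1 (Local Geometry).** There are positive functions $\mu,L,G,r$ on $[J_0,\infty)$, with $\mu,L,G$ non-decreasing and $r$ non-increasing, such that for all $J\ge J_0$, $X\in\mathcal S(J)$ and $\|X'-X\|\le r(J)$,

$$f(X)-f^*\le\mu(J)\|\nabla f(X)\|^2,\qquad \|\nabla f(X)\|\le G(J),$$

$$f(X')\le f(X)+\langle\nabla f(X),X'-X\rangle+\tfrac12L(J)\|X'-X\|^2 .$$

These are the geometric conditions of [1], written for sublevel sets.

### 2.1. Stochastic Gradient Descent

For deterministic step sizes $\eta_0\ge\eta_1\ge\dots>0$, consider

$$X_{i+1}=X_i-\eta_i\hat g_i,\qquad \tau:=\inf\{i: X_i\notin\operatorname{dom}f\}.$$

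The iteration stops at the failure time $\tau$. The estimate $\hat g_i$ is $\mathcal F_{i+1}$-measurable for a filtration $\{\mathcal F_i\}$.

## 3. Confinement Analysis of SGD with Biased Gradients

### 3.1. Stochastic Biased Oracle

**Assumption 3.1 (Oracle).** We have $\hat g_i=\nabla f(X_i)+\Delta_i+W_i$, where $\Delta_i$ is $\mathcal F_i$-measurable. There are $b\ge0$, $p\in(0,2]$ and a positive non-decreasing function $\sigma$ such that, for $J\ge J_0$, on $\{f(X_i)\le J\}$,

$$\|\Delta_i\|\le b,\qquad \mathbb E[W_i\mid\mathcal F_i]=0,\qquad \mathbb E\big[e^{(\|W_i\|/\sigma(J))^p}\mid\mathcal F_i\big]\le2 .$$

The bias may depend on the whole history and need not vanish. By enlarging $G$, we assume throughout that $G\ge\max\{Lr,\sigma,b\}$.

### 3.2. Confinement Analysis

Let $c_p>0$ be a sufficiently small constant that depends only on $p$. Define $J_0':=J_0+2G(J_0)r(J_0)$ and

$$\lambda_\eta(J):=\begin{cases}c_p\,\eta^{-1}\sigma(J)^{-p}G(J)^{p-2},&1\le p\le2,\\ c_p\,\eta^{-p}\sigma(J)^{-p}G(J)^{-1}r(J_0)^{p-1},&0<p<1.\end{cases}$$

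This function is non-increasing in both $J$ and $\eta$.

**Theorem 3.2.** Let Assumptions 2.1 and 3.1 hold. Choose levels $J_0'\le\bar J_0\le\bar J_1\le\dots$ such that, for every $i$ and $J\in[J_0,\bar J_i]$,

$$8\eta_iG(J)\le r(J),\qquad b^2+\eta_iL(J)\sigma(J)^2\le c_p\frac{J-f^*}{\mu(J)}.\tag{3.1}$$

For every $N\le\infty$, the probability that $f(X_{i+1})>\bar J_i$ or $\|X_{i+1}-X_i\|>r(J_0)$ for some $i<N$ is at most

$$\sum_{i<N}\left[\exp\Big(-\int_{J_0'}^{\bar J_i}\lambda_{\eta_i}(J)\,dJ\Big)+2\exp\Big(-\Big(\frac{r(\bar J_i)}{2\eta_i\sigma(\bar J_i)}\Big)^p\Big)\right].\tag{3.2}$$

In particular, (3.2) bounds $\mathbb P(\tau\le N)$. The assumptions are needed only for $J\le\sup_i\bar J_i$.

*Proof.* Consider an iteration with $J:=\max\{f(X_i),J_0\}\le\bar J_i$, and evaluate $L,G,r,\sigma$ at $J$. Write

$$\eta=\eta_i,\quad g=\|\nabla f(X_i)\|,\quad w=\|W_i\|,\quad Y=f(X_{i+1})-f(X_i),\quad B_i=\{\eta w\le r/2\}.$$

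*Step 1 (one step).* On $B_i$, the step has length at most $2\eta G+r/2\le r$. If $f(X_i)\le J_0$, it follows that $f(X_{i+1})\le J_0+Gr+Lr^2/2\le J_0'$.

If $f(X_i)>J_0$, then (3.1) and gradient domination give $b^2+\eta L\sigma^2\le c_pg^2$. Also $\eta L\le\eta G/r\le1/8$. For $c_p\le1/64$, we obtain on $B_i$

$$Y\le-\eta g^2+\eta gb+\eta^2L(g+b)^2+\eta Z\le\eta\big(Z-\tfrac12g^2\big),\tag{3.3}$$

where $Z:=-\langle\nabla f(X_i),W_i\rangle+\eta Lw^2$.

*Step 2 (exponential moment).* Let $f(X_i)>J_0$ and $0<\lambda\le\lambda_\eta(J)$. We claim that

$$\mathbb E[e^{\lambda Y}\mathbf 1_{B_i}\mid\mathcal F_i]\le1.\tag{3.4}$$

Set $\theta=\lambda\eta$. Since $\sigma\le G$ and $\eta G\le r(J_0)$, we have $\theta\sigma^2\le c_p$.

On $B_i$, both $gw-g^2/4$ and $\eta Lw^2$ are at most $\min\{w^2,Gw\}$. For $p\ge1$, this minimum is at most $G^{2-p}w^p$. For $p<1$, it is at most $G(r(J_0)/\eta)^{1-p}w^p$. In both cases,

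$$\theta Z\le\tfrac14\theta g^2+\tfrac12(w/\sigma)^p\quad\text{on }B_i.\tag{3.5}$$

If $\theta g^2\ge4$, then (3.3) and (3.5) bound the left-hand side of (3.4) by $2/e$.

If $\theta g^2<4$, use (3.5) and $e^z\le1+z+\frac12z^2e^{\max\{z,0\}}$ on $B_i$, and use $1+z+z^2\ge0$ off $B_i$. This gives

$$e^{\theta Z}\mathbf 1_{B_i}\le1+\theta Z+2\theta^2Z^2e^{\frac12(w/\sigma)^p}.$$

By Assumption 3.1, the conditional expectation of the right-hand side is at most

$$1+M_p\big[\theta\eta L\sigma^2+\theta^2\sigma^2g^2+\theta^2(\eta L\sigma^2)^2\big]\le1+M_p(2c_p+4c_p^2)\,\theta g^2,$$

where $M_p$ depends only on $p$. For small $c_p$, this is at most $e^{\theta g^2/2}$. Now (3.4) follows from (3.3).

*Step 3 (excursions).* Fix $k$, and suppose that $f(X_k)\le J_0$ and that $B_k$ occurs. The function

$$\Psi(J):=\int_{J_0'}^J\lambda_{\eta_k}(\max\{u,J_0\})\,du$$

is increasing and concave, and $\Psi(f(X_{k+1}))\le0$ by Step 1. For $i>k$ with $J_0<f(X_i)\le\bar J_k$, concavity gives

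$$\Psi(f(X_{i+1}))\le\Psi(f(X_i))+\lambda_{\eta_k}(f(X_i))\,Y .$$

Since $\lambda_{\eta_k}\le\lambda_{\eta_i}$, (3.4) applies. Hence $e^{\Psi(f(X_i))}\prod_{k\le j<i}\mathbf 1_{B_j}$, for $i>k$ and stopped when $f(X_i)$ leaves $(J_0,\bar J_k]$, is a non-negative supermartingale. By the maximal inequality, the probability that this excursion exceeds $\bar J_k$ while all $B_j$ occur is at most $e^{-\Psi(\bar J_k)}$.

Finally, let $i<N$ be the first violation in the statement. One possibility is that $B_j$ fails for some $j\le i$ with $f(X_j)\le\bar J_j$. By Markov's inequality, this accounts for the second term of (3.2). Otherwise, the excursion from the last $k\le i$ with $f(X_k)\le J_0$ exceeds $\bar J_k$, which accounts for the first term. ∎

Three features of the bound matter below.

1. The integral measures the difficulty of climbing to level $\bar J_i$. The second term accounts for a single long step.
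2. The bias enters only through (3.1) and the normalization of $G$.
3. The level $\bar J_i$ may tend to infinity as $\eta_i\to0$. This improves the order of the exponent when the integral diverges.

## 4. Failure Probability of Policy Gradient for the LQR

### 4.1. LQR Problem Setup

Consider $x_{t+1}=Ax_t+Bu_t+w_t$ with independent $x_0\sim\mathcal N(0,\Sigma_0)$ and $w_t\sim\mathcal N(0,\Sigma_w)$. The pair $(A,B)$ is stabilizable, $B\ne0$, and $Q,R,\Sigma_0,\Sigma_w\succ0$. Gains lie in $\mathbb R^{n_u\times n_x}$, which has dimension $d=n_un_x$.

Let $A_K:=A+BK$, and let $\mathcal S$ be the set of gains for which $A_K$ is Schur stable. On $\mathcal S$, the average cost is

$$C(K)=\sum_{t\ge0}\big\|Z_KA_K^t\Sigma_w^{1/2}\big\|^2,\qquad Z_K:=\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix}.$$

Set $C=\infty$ outside $\mathcal S$, and take $f=C$ and $X_i=K_i$ with $K_0\in\mathcal S$. Then $\tau$ is the first iteration with a non-stabilizing gain.

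We use one known property of the cost [2, Lemma 3]: there is a constant $\mu$ such that $C(K)-C^*\le\mu\|\nabla C(K)\|^2$ on all of $\mathcal S$, where $C^*=\min C>0$.

**Lemma 4.1 (Growth of the Local Constants).** There is $c>0$ such that every $K\in\mathcal S$ and every $K'$ with $\|K'-K\|\le c/C(K)$ satisfy

$$K'\in\mathcal S,\qquad\|\nabla C(K')\|\lesssim C(K)^2,\qquad\|\nabla^2C(K')\|\lesssim C(K)^3 .$$

These bounds are uniform even when $\mathcal S$ is unbounded. All three orders are attained by scalar plants; see (A.2). In particular, the smoothness modulus stated in [1], which is quadratic in the cost, cannot hold at large costs. This does not affect the qualitative results of [1], but the correct orders are essential here.

**Lemma 4.2 (A Path Across the Boundary).** There are $S,c_0>0$ and a $1$-Lipschitz curve $\Gamma:[-S,S]\to\mathbb R^{n_u\times n_x}$ with $\Gamma(S)=K_0$ such that, for $0<s\le S$:

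1. $C\asymp1/s$ on the ball of radius $c_0s$ around $\Gamma(s)$;
2. the ball of radius $c_0s$ around $\Gamma(-s)$ is disjoint from $\mathcal S$.

### 4.2. The Failure Law

**Assumption 4.3 (Oracle of Type $(p,\alpha)$).** Let $p\in(0,2]$ and $\alpha\ge0$. We have $\hat g_i=\nabla C(K_i)+\Delta_i+W_i$, where $\Delta_i$ is $\mathcal F_i$-measurable and $\|\Delta_i\|\le b$. There are $\sigma_0,\nu>0$ such that, conditionally on $\mathcal F_i$, the variable $\xi_i:=W_i/C(K_i)^\alpha$

- (a) has mean zero and satisfies $\mathbb E\,e^{(\|\xi_i\|/\sigma_0)^p}\le2$;
- (b) has a density that is at least $\nu e^{-\|\xi\|^p/\nu}$.

The *Gaussian oracle* has $W_i\sim\mathcal N(0,\sigma_g^2I_d)$ independent of $\mathcal F_i$, and any bounded bias. It is of type $(2,0)$.

Let $q:=(2-\alpha)p$, and define

$$\Lambda(\eta):=\begin{cases}\eta^{-p},&p<1,\\ \eta^{-1},&p\ge1,\ q<3,\\ \eta^{-1}\log(1/\eta),&q=3,\\ \eta^{-q/3},&q>3.\end{cases}$$

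Let $p'=p/(p-1)$ for $p>1$, and $p'=\infty$ for $p\le1$. Set

$$\mathcal A_n:=\|(\eta_0,\dots,\eta_n)\|_{\ell^{p'}}^{-p},\qquad\mathcal E_n:=\mathcal A_n+\Lambda(\eta_n).$$

**Theorem 4.4.** Under Assumption 4.3, there are $\bar\eta,c,\bar c>0$ such that, for every non-increasing sequence with $\eta_0\le\bar\eta$ and every $1\le N\le\infty$,

$$\sup_{n<N}e^{-\bar c\,\mathcal E_n}\ \le\ \mathbb P(\tau\le N)\ \le\ \sum_{n<N}e^{-c\,\mathcal E_n}.\tag{4.1}$$

The upper bound does not use (b), and it is uniform over $K_0$ in compact subsets of $\mathcal S$.

**Corollary 4.5.** Under Assumption 4.3, the following hold.

1. If $\eta_i\equiv\eta$ is small and $\eta^{-1}\le N\le e^{c\Lambda(\eta)/2}$, then $-\log\mathbb P(\tau\le N)\asymp\Lambda(\eta)$. For the Gaussian oracle, $\Lambda(\eta)=\eta^{-4/3}$.
2. If $\eta_i=\eta(i+1)^{-\kappa}$ with $\kappa>0$ and $\eta$ small, then $-\log\mathbb P(\tau<\infty)\asymp\inf_n\mathcal E_n$. For the Gaussian oracle,

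$$-\log\mathbb P(\tau<\infty)\asymp\begin{cases}\eta^{-4/(3-2\kappa)},&\kappa<\frac12,\\ \eta^{-2}/\log(1/\eta),&\kappa=\frac12,\\ \eta^{-2},&\kappa>\frac12.\end{cases}$$

3. For the Gaussian oracle, there is $a>0$ such that the step sizes $\eta_i=a\,[\log((i+2)/\delta)]^{-3/4}$ give $\mathbb P(\tau<\infty)\le\delta$ for every $\delta\in(0,1)$.

*Remark (Origin of the exponent 4/3).* Informally, climbing to distance $s$ from the boundary contributes $1/(\eta s)$ to the exponent, and jumping the remaining distance contributes $s^2/\eta^2$. These terms balance at $s\asymp\eta^{1/3}$, where the cost is of order $\eta^{-1/3}$.

A fixed sublevel set cannot capture this mechanism. Stopping the path of Appendix A.3 at a fixed $s$ shows that the iterates leave any given $\mathcal S(J)$ within $O(1/\eta)$ steps with probability at least $e^{-\bar c(J)/\eta}$.

### 4.3. Exact Constants for the Gaussian Oracle

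The first result covers the step sizes used in [1]. Let $D:=\operatorname{dist}(K_0,\mathcal S^c)$, and let $\zeta$ be the Riemann zeta function.

**Theorem 4.6.** For the Gaussian oracle and $\eta_i=\eta(i+1)^{-\kappa}$ with $\kappa>\frac12$,

$$\lim_{\eta\to0}\eta^2\log\mathbb P(\tau<\infty)=-\frac{D^2}{2\sigma_g^2\,\zeta(2\kappa)}.$$

For constant step sizes, the constant comes from a discrete control problem without parameters. Let $\mathfrak c_Z$ be the infimum of $\frac12\sum_ku_k^2$ over finite sequences

$$z_{k+1}=z_k+z_k^{-2}-u_k\tag{4.2}$$

that start at some $z_0\ge Z$ and end at their first non-positive value. Put $\mathfrak c:=\lim_{Z\to\infty}\mathfrak c_Z$.

**Theorem 4.7.** Consider the Gaussian oracle with $n_x=n_u=1$. Then $0<\mathfrak c<\infty$. Set

$$I:=\frac{\mathfrak c\,\varrho^{2/3}}{\sigma_g^2},\qquad\varrho:=\frac{\Sigma_w}{2|B|}\Big(Q+\frac{R(1-|A|)^2}{B^2}\Big).$$

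1. For $\eta_i\equiv\eta\to0$, we have $\eta^{4/3}\log\tau\to I$ in probability, and $\eta^{4/3}\log\mathbb E\tau\to I$.
2. Let $\eta_i=a\,[\log(i+i_0)]^{-3/4}$ with $i_0\ge2$. If $a>I^{3/4}$, then $\tau<\infty$ almost surely. If $a<I^{3/4}$, then $\mathbb P(\tau<\infty)\to0$ as $i_0\to\infty$.

Neither exact constant depends on the bias. A bounded bias can prevent convergence to the optimum, but it has no leading-order effect on these exponents.

### 4.4. Direct and Indirect Data-driven Algorithms

We now consider the algorithms of [1], with $\eta_i=\eta(i+1)^{-\kappa}$ and $\kappa>0$.

#### 4.4.1. Direct Method

Draw $U_1,\dots,U_{n_i}$ independently and uniformly from the sphere of radius $v_i$. Let $\hat C_k$ be the average cost of an independent rollout of length $\ell_i$ under $K_i+U_k$. The estimator is

$$\hat g_i=\frac{d}{n_iv_i^2}\sum_{k=1}^{n_i}\hat C_kU_k,\qquad v_i=\frac{v_0}{\sqrt{i+1}},\quad\ell_i\asymp i+1,\quad n_i\asymp i+1 .$$

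As in [1], $v_0$ is small enough that the closed $v_0$-neighborhood of $\mathcal S(J^+)$ lies in $\mathcal S$ for some $J^+>C(K_0)$.

**Theorem 4.8.** For the direct method and all small $\eta$,

$$e^{-\bar c/\eta}\le\mathbb P(\tau<\infty)\le\mathbb P\big(\exists i:K_i\notin\mathcal S(J^+)\big)\le e^{-c/\eta}.$$

#### 4.4.2. Indirect Method

Collect $t_0$ transitions with $u_t=K_0x_t+e_t$, where the $e_t\sim\mathcal N(0,\Sigma_e)$ are independent and $\Sigma_e\succ0$. Then add one transition per iteration, using $K_0$ (off-policy) or the current gain (on-policy). Let $\hat\theta_i=[\hat A_i,\hat B_i]$ be the least-squares estimate, and let $\hat g_i$ be the exact gradient at $K_i$ of the cost of this model. We skip the update if $K_i$ does not stabilize the model.

**Theorem 4.9.** Fix $t_0\ge(n_x+1)(n_x+n_u)$. For the indirect method, off-policy or on-policy, and all small $\eta$,

$$\mathbb P(\tau<\infty)\ge c\sqrt\eta .$$

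Off-policy, we also have $\mathbb P(\tau<\infty)\le\eta^{\beta}$ for some $\beta>0$.

### 4.5. Comparison between the Gradient Oracles

For $\kappa\in(\frac12,1)$, the results are as follows.

| Oracle | Order of $-\log\mathbb P(\tau<\infty)$ | Step size $\eta$ needed for confidence $1-\delta$ |
|---|---|---|
| Gaussian | $\eta^{-2}$ | $\asymp[\log(1/\delta)]^{-1/2}$ |
| Direct | $\eta^{-1}$ | $\asymp[\log(1/\delta)]^{-1}$ |
| Indirect, off-policy, fixed $t_0$ | $\log(1/\eta)$ | $\delta^{\Theta(1)}$, and at most $\bar c\,\delta^2$ |

For the direct method, the conditions of [1] require $\eta=O(\delta)$. Theorem 4.8 relaxes this to order $1/\log(1/\delta)$ and shows that this order is optimal.

The indirect method behaves differently because the estimated closed loop can be almost marginally stable even when the true one is not. Its gradient is then very large, and shrinking the step size suppresses the resulting failure only polynomially.

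## 5. Conclusion

We determined the exponential order of the probability that stochastic PG destabilizes an LQR plant. Depending on the noise, this order is set by one large jump, by a climb through a bounded region, or by a boundary layer of width $\eta^{1/3}$.

Several questions remain open. For constant step sizes, the exact constant and the matching upper bound on the lifetime are proved only for scalar plants. For the indirect method, we have not determined the exact power of $\eta$, and the upper bound is proved only off-policy.

## Appendix A. Proofs in Section 4

### A.1. Proof of Lemma 4.1

Since $Q,\Sigma_w\succ0$, both $\sum_t\|A_K^t\|^2$ and $\sum_t\|Z_KA_K^t\|^2$ are $\lesssim C(K)$. Let $\mathcal G(z):=(I-zA_K)^{-1}$ for $|z|\le1$. Splitting even and odd powers gives

$$\|\mathcal G(z)\|\le\sum_t\|A_K^t\|\le\sum_t\big(\|A_K^t\|^2+\|A_K^t\|\|A_K^{t+1}\|\big)\lesssim C(K).$$

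Choose $c$ such that $\|BE\mathcal G(z)\|\le\frac12$ for all complex $E$ with $\|E\|\le2c/C(K)$. Then

$$I-zA_{K+E}=(I-zBE\mathcal G(z))(I-zA_K)$$

is invertible for $|z|\le1$, so $A_{K+E}$ is Schur stable. The map

$$H(E):=Z_{K+E}\,\mathcal G\,(I-zBE\mathcal G)^{-1}\Sigma_w^{1/2}$$

is holomorphic on this ball, with values in $L^2$ of the unit circle. By Parseval's identity and $\|E\|\le2c/C^*$, we have $\|H(E)\|_{L^2}\lesssim C(K)^{1/2}$. Cauchy's estimates on the half ball give $\|DH\|\lesssim C(K)^{3/2}$ and $\|D^2H\|\lesssim C(K)^{5/2}$. Since $C(K+E)=\|H(E)\|_{L^2}^2$ for real $E$, the claim follows. ∎

### A.2. Proof of Lemma 4.2

By pole placement on the nontrivial controllable subspace, there is $\bar K$ such that $A_{\bar K}$ has a simple eigenvalue $1$ and all other eigenvalues in the open unit disk. Near $\bar K$, this eigenvalue continues to a real analytic function $\omega(K)$.

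Let $y$ and $x$ be left and right eigenvectors at $\bar K$ with $y^\top x=1$. Then $\nabla\omega(\bar K)=B^\top yx^\top$. This is nonzero, since $B^\top y=0$ would make $1$ an uncontrollable eigenvalue.

Near $\bar K$, the power $A_K^t$ is the sum of $\omega^t$ times a spectral projector and an analytic remainder that decays geometrically, uniformly in $K$. Summing the series for $C$ gives

$$C(K)=\frac{h(K)}{1-\omega(K)}\qquad\text{when }\omega(K)<1,\tag{A.1}$$

where $h$ is analytic and positive near $\bar K$. Gains with $\omega(K)\ge1$ are not stabilizing.

Let $V:=\nabla\omega(\bar K)/\|\nabla\omega(\bar K)\|$, and set $\Gamma(s):=\bar K-sV$ on a short interval $[0,s_*]$. The open set $\mathcal S$ is connected. Indeed, it is the image under $(P,Y)\mapsto YP^{-1}$ of the convex set

$$\left\{(P,Y):\begin{bmatrix}P&AP+BY\\(AP+BY)^\top&P\end{bmatrix}\succ0\right\}.$$

Continue $\Gamma$ to $K_0$ along a polygonal path in $\mathcal S$, parametrized by arc length, and let $S$ be the total length. Put $\Gamma(-s):=\bar K+(ss_*/S)V$. For small $c_0$, both claims follow from (A.1) and the first-order expansion of $\omega$ near $\bar K$, and from compactness on the rest of the path. ∎

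### A.3. Proof of Theorem 4.4

*Step 1 (upper bound from a sublevel set).* Fix $J_0>\max\{1,2C(K_0)\}$ with $2b^2\le c_p(J_0-C^*)/\mu$. By Lemma 4.1, Assumptions 2.1 and 3.1 hold with

$$L(J)\asymp J^3,\quad r(J)\asymp J^{-1},\quad G(J)\asymp J^{\max\{2,\alpha\}},\quad\sigma(J)=\sigma_0J^\alpha .$$

If $q\ge3$, then $p\ge\frac32$, $\alpha\le\frac12$ and $\lambda_\eta(J)\asymp J^{q-4}/\eta$. In this case, (3.1) holds whenever $\eta_i\bar J_i^3$ is below a small constant, because $\eta L\sigma^2\lesssim(\eta J^3)J$. We choose the levels as follows.

- For $q<3$, take $\bar J_i=2J_0'$. Then (3.1) holds for small $\bar\eta$. The two exponents in (3.2) have orders $\eta_i^{-\min\{p,1\}}$ and $\eta_i^{-p}$.
- For $q=3$, take $\bar J_i=\eta_i^{-1/4}$. The orders are $\eta_i^{-1}\log(1/\eta_i)$ and $\eta_i^{-(3+p)/4}$.
- For $q>3$, take $\bar J_i=c\,\eta_i^{-1/3}$ with $c$ small. Both orders are $\eta_i^{-q/3}$.

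Applying Theorem 3.2 from time $m$ gives, on $\{\tau>m,\ C(K_m)\le J_0\}$,

$$\mathbb P(\tau\le N\mid\mathcal F_m)\le\sum_{m\le n<N}e^{-c\Lambda(\eta_n)}.$$

For $p\le1$, we have $\mathcal A_n\le\Lambda(\eta_n)$, so taking $m=0$ proves the upper bound.

*Step 2 (early iterations, $p>1$).* Fix a large constant $\Theta$. The indices $n<N$ with $\mathcal A_n>\Theta\Lambda(\eta_n)$ form an initial segment. For these indices, $\eta_n>\Theta/\mathcal A_n$ and $(n+1)\eta_n^{p'}\le\mathcal A_n^{-p'/p}$. Hence $n+1\le\Theta^{-p'}\mathcal A_n$, and the segment has a finite length $m$.

Suppose $m\ge1$, and choose a ball of radius $\rho$ around $K_0$ inside $\mathcal S(J_0)$. By Hölder's inequality, leaving it within $m$ steps requires $\sum_k\|\hat g_k\|^p\ge\rho^p\mathcal A_{m-1}$, where the sum stops at the exit. On the ball, $\mathbb E[e^{c\|\hat g_k\|^p}\mid\mathcal F_k]\le4$. For large $\Theta$, the probability of this exit is therefore at most

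$$4^me^{-c\rho^p\mathcal A_{m-1}}\le e^{-c'\mathcal E_{m-1}}.$$

For $m\le n<N$, we have $\mathcal E_n\le(1+\Theta)\Lambda(\eta_n)$. Step 1 now completes the upper bound. Both $J_0$ and $\rho$ can be chosen uniformly over compact sets of initial gains.

*Step 3 (a reference path).* Fix $n<N$. For $p>1$, let $a_k:=S\eta_k^{p'}/\sum_{j\le n}\eta_j^{p'}$ for $k\le n$. For $p\le1$, let $a_0:=S$ and $a_k:=0$ otherwise. In both cases,

$$\sum_{k\le n}a_k=S,\qquad\sum_{k\le n}(a_k/\eta_k)^p=S^p\mathcal A_n .$$

Start at $s_0=S$ and put $l_k:=a_k+\eta_k/s_k^2$. While $l_k<s_k/2$, set $s_{k+1}:=s_k-l_k$. At the first index $M$ with $l_M\ge s_M/2$, set $s_{M+1}:=-s_M$.

Then $M\le n$ and $|s_{k+1}-s_k|\le4l_k$. Moreover, $\eta_k\le4s_k^3$ for all $k\le M$. For $k\ge1$, this follows from $\eta_k\le\eta_{k-1}<s_{k-1}^3/2$ and $s_k>s_{k-1}/2$. For $k=0$, it holds for small $\bar\eta$.

*Step 4 (following the path).* Let $\epsilon:=c_0/(4S^2)$ and $\tilde\eta_k:=\eta_{\min\{k,M\}}$. Consider the event

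$$\|K_k-\Gamma(s_k)\|\le\epsilon\tilde\eta_k\qquad(0\le k\le M+1).$$

Since $\epsilon\tilde\eta_k\le c_0|s_k|$, Lemma 4.2 shows that $\tau=M+1\le N$ on this event.

Suppose the condition holds at $k\le M$. Then $C(K_k)\asymp1/s_k$ and $\|\nabla C(K_k)\|\lesssim s_k^{-2}$. The next condition holds when $W_k$ lies in an $\mathcal F_k$-measurable ball of radius $\epsilon\tilde\eta_{k+1}/\eta_k$. All points of this ball have norm $\lesssim a_k/\eta_k+s_k^{-2}$. By Assumption 4.3(b), its conditional probability is at least

$$c\,\big(s_k^\alpha\,\tilde\eta_{k+1}/\eta_k\big)^d\exp\big(-\bar c\,[(a_k/\eta_k)^p+s_k^{-q}]\big).$$

For $p\le1$, we have $M=0$, and this proves the lower bound.

For $p>1$, put $\bar q:=\max\{q,1\}$ and multiply over $k$. The ratios of step sizes telescope, so

$$-\log\mathbb P(\tau\le N)\lesssim\log(1/\eta_n)+\mathcal A_n+\sum_{k\le M}s_k^{-\bar q}.$$

For $k<M$, we have $s_k-s_{k+1}\ge\eta_n/s_k^2$ and $s_{k+1}\ge s_k/2$. Also $s_M\ge(\eta_n/4)^{1/3}$. Therefore

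$$\sum_{k\le M}s_k^{-\bar q}\lesssim\frac1{\eta_n}\int_{(\eta_n/4)^{1/3}}^Ss^{2-\bar q}\,ds+\eta_n^{-\bar q/3}\lesssim\Lambda(\eta_n).$$

Since $\log(1/\eta_n)\le\Lambda(\eta_n)$, the lower bound follows. ∎

### A.4. Proof of Corollary 4.5

For item 1, $N\ge1/\eta$ implies $\mathcal A_{N-1}\le\Lambda(\eta)$. Thus (4.1) gives $e^{-2\bar c\Lambda(\eta)}\le\mathbb P(\tau\le N)\le Ne^{-c\Lambda(\eta)}$.

For item 2, the sum in (4.1) is at most $e^{-c\inf_n\mathcal E_n/2}\sum_ne^{-c\Lambda(\eta_n)/2}$, and the last sum is at most one for small $\eta$. For the Gaussian oracle,

$$\mathcal E_n=\eta^{-2}\Big(\sum_{k\le n}(k+1)^{-2\kappa}\Big)^{-1}+\eta^{-4/3}(n+1)^{4\kappa/3}.$$

- If $\kappa<\frac12$, the two monotone terms balance at $n\asymp\eta^{-2/(3-2\kappa)}$.
- If $\kappa=\frac12$, the choice $n\asymp\eta^{-1/2}$ gives order $\eta^{-2}/\log(1/\eta)$. The first term has at least this order for $n\le1/\eta$, and the second does for $n>1/\eta$.
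- If $\kappa>\frac12$, the first term has order $\eta^{-2}$ for every $n$, and $n=0$ attains this order.

For item 3, choose $a$ so small that $\eta_0\le\bar\eta$ and $ca^{-4/3}\ge2$. The sum is then at most $\sum_n\delta^2/(n+2)^2\le\delta$. ∎

### A.5. Proof of Theorem 4.6

*Upper bound.* Fix a small $\epsilon>0$ and an integer $n$. The gradient is bounded on the closed ball of radius $D-\epsilon$ around $K_0$. For small $\eta$, leaving this ball within $n$ steps therefore requires $\|\sum_{k<m}\eta_kW_k\|\ge D-2\epsilon$ for some $m\le n$. This has probability at most

$$\exp\Big(-\frac{(D-2\epsilon)^2-o(1)}{2\sigma_g^2\zeta(2\kappa)\eta^2}\Big).$$

If the iterates stay in the ball, apply Theorem 4.4 from time $n$. The probability of a later failure is at most $\exp(-c\eta^{-2}/\sum_{k\ge n}(k+1)^{-2\kappa})$, where $c$ depends on $\epsilon$ but not on $n$. This is negligible for large $n$. Now let $\epsilon\to0$.

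*Lower bound.* We first show that every $\bar K\in\partial\mathcal S$ is a limit of gains with closed-loop spectral radius above one. Let the rows of $T$ be a real basis of the left invariant subspace for the eigenvalues on the unit circle. Then $TA_{\bar K}=MT$ with $|\det M|=1$, and $TB\ne0$ by stabilizability.

Put $F:=(M^{-1}TB)^\top$. Replacing $\bar K$ by $\bar K+tFT$ replaces $M$ by $M+tTBF$. Its determinant has modulus $1+t\|F\|^2+o(t)>1$ for small $t>0$, as required.

Fix $n$. Choose such a gain $K'$ close to a boundary point nearest to $K_0$, and set

$$Y_m:=K_0+\frac{\sum_{k<m}\eta_k^2}{\sum_{k<n}\eta_k^2}\,(K'-K_0).$$

These points do not depend on $\eta$. If $K'$ is close enough, then $\|Y_m-K_0\|<D$ for $m<n$. The iterates follow them within distance $\eta$ if each $W_k$ lies in an $\mathcal F_k$-measurable unit ball centered at $(Y_k-Y_{k+1})/\eta_k+O(1)$. This has probability at least

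$$\exp\Big(-\frac{\|K'-K_0\|^2+o(1)}{2\sigma_g^2\sum_{k<n}\eta_k^2}\Big).$$

Let $K'$ tend to the boundary point, and then let $n\to\infty$. ∎

### A.6. Proof of Theorem 4.7

Here $\mathcal S=(K_-,K_+)$, and partial fractions give

$$C(K)=\text{const}+\frac{\varrho_-}{K-K_-}+\frac{\varrho_+}{K_+-K},\qquad\varrho_\pm=\frac{\Sigma_w(Q+RK_\pm^2)}{2|B|}.\tag{A.2}$$

The smaller residue is $\varrho$. For an endpoint with residue $\varrho'$, let $z$ be the signed distance to it, positive inside $\mathcal S$, divided by $(\eta\varrho')^{1/3}$. On the three quarters of $\mathcal S$ adjacent to this endpoint, the iteration is (4.2) with

$$u_k=\eta^{2/3}\varrho'^{-1/3}\big(\pm W_k+O(1)\big).\tag{A.3}$$

The $O(1)$ term contains the bias and the gradient of the other pole.

*Step 1 (the constant).* The quantity $\mathfrak c_Z$ is non-decreasing in $Z$. The last step of an admissible sequence has $u\ge\min_{z>0}(z+z^{-2})$, so $\mathfrak c>0$.

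The control $u_k=2z_k^{-2}$, shortened at its last step, moves any larger starting value to a prescribed $z\ge2$ with $\sum u_k^2\lesssim1/z$. Moving to $z=2$ and then jumping to zero shows that $\mathfrak c<\infty$.

*Step 2 (upper bound on failure).* Fix a large $Z$, a small $\epsilon$, and an integer $M\ge2\mathfrak cZ^4$. Let $T\le\tau$ be the first time that $z\le\epsilon$ for one of the endpoints. We claim that the last $\min\{T,M\}$ steps before $T$ satisfy

$$\tfrac12\sum_kW_k^2\ge\big((\sqrt{\mathfrak c_Z}-\epsilon)^2-o(1)\big)\varrho^{2/3}\eta^{-4/3}.$$

This is clear if some $|W_k|>\eta^{-3/4}$. Otherwise, each of these steps has length $o(1)$. They all take place near the same endpoint, so $T>M$ and (A.3) applies. There are two cases.

- If one of these steps starts at $z\ge Z$, then increasing the last control by $\epsilon$ gives an admissible sequence. Hence $(\frac12\sum u_k^2)^{1/2}\ge\sqrt{\mathfrak c_Z}-\epsilon$.
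- If none does, summing (4.2) gives $\sum u_k\ge M/Z^2$. Hence $\sum u_k^2\ge M/Z^4\ge2\mathfrak c$.

The claim follows from (A.3). The chi-squared tail with at most $M$ degrees of freedom now shows that, for any $\delta>0$, suitable $Z,\epsilon$ and all small $\eta$,

$$\mathbb P(T=t)\le e^{-(I-\delta)\eta^{-4/3}}\qquad\text{for every }t.\tag{A.4}$$

*Step 3 (lower bound from any gain).* We show that, for any $\delta>0$ and all small $\eta$, on $\{\tau>i\}$,

$$\mathbb P(\tau\le i+\bar c/\eta\mid\mathcal F_i)\ge e^{-(I+\delta)\eta^{-4/3}}.\tag{A.5}$$

Let $Y:=K_i-\eta(\nabla C(K_i)+\Delta_i)$. If $Y$ has $z\le\epsilon$ for some endpoint, the next iterate leaves $\mathcal S$ with probability at least $\exp(-\bar c\,\epsilon^2\eta^{-4/3})$, which suffices for small $\epsilon$.

Otherwise, fix an admissible sequence for $\mathfrak c_Z$ that has cost at most $\mathfrak c+\epsilon$ and a strictly negative final value. Build a reference path from $Y$ in three parts.

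1. Move away from the nearest endpoint with $u_k=0$, until the midpoint of $\mathcal S$ is passed.
2. Approach the endpoint with residue $\varrho$ by the control of Step 1, until the start of the fixed sequence is reached.
3. Follow the fixed sequence.

This path has $O(1/\eta)$ steps, and $\frac12\sum u_k^2\le\mathfrak c+\epsilon+O(1/Z)$. Before its last point, $z$ is bounded below independently of $\eta$. Hence $C''=O(1/\eta)$ within distance $\eta$ of these points.

The iterates therefore follow the path within distance $\eta$ if each $W_k$ lies in an $\mathcal F_k$-measurable interval of length two on which $|W_k|\le\varrho^{1/3}\eta^{-2/3}|u_k|+O(1)$. Multiply the Gaussian probabilities of these intervals. By Minkowski's inequality and $1/\eta=o(\eta^{-4/3})$, the $O(1)$ terms do not affect the leading exponent. This proves (A.5).

*Step 4 (conclusion).* Summing (A.4) over $t$, and iterating (A.5) over consecutive blocks, proves item 1.

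For item 2, the step size changes by a factor $1+o(\eta_i^2)$ over any $O(1/\eta_i)$ consecutive iterations, as $i+i_0\to\infty$. This changes only the $O(1)$ terms above. Thus (A.4) and (A.5) hold near time $i$ with right-hand sides $(i+i_0)^{-(I\mp\delta)a^{-4/3}}$.

If $a<I^{3/4}$, the upper bounds are summable for small $\delta$, and their sum vanishes as $i_0\to\infty$. If $a>I^{3/4}$, the lower bounds have a divergent sum over consecutive blocks of length $O(\log i)$. Hence $\mathbb P(\tau=\infty)=0$. ∎

### A.7. Proof of Theorem 4.8

*Upper bound.* On the compact set $\mathcal S(J^+)$, the conditional bias is $O(v_i+1/(v_i\ell_i))$ by the lemma on the direct gradient oracle in [1]. It therefore tends to zero uniformly.

Given $U_k$, the variable $\hat C_k$ is a positive semidefinite Gaussian quadratic form with uniformly bounded mean. Its subexponential norm is thus uniformly bounded. By Bernstein's inequality [15, Section 2.8], applied coordinatewise, the centered estimator has subexponential norm $O(1/(v_i\sqrt{n_i}))=O(1)$. Hence Assumption 3.1 holds on $\mathcal S(J^+)$ with $p=1$.

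Choose $J_0\in(C(K_0),J^+)$ and constant functions $L,G,r,\sigma$, with $r$ so small that $J_0'<J^+$. There is an index $m$, independent of small $\eta$, from which (3.1) holds with $\bar J_i=J^+$.

Leaving $\mathcal S(J_0)$ in the first $m$ steps requires some $\|\hat g_k\|\ge c/\eta$, which has probability at most $e^{-c/\eta}$. From time $m$, Theorem 3.2 bounds the probability of leaving $\mathcal S(J^+)$ by $\sum_i3e^{-c(i+1)^\kappa/\eta}\le e^{-c'/\eta}$.

*Lower bound.* The functional $U\mapsto\operatorname{Tr}(BU)$ is nonzero. With a fixed positive probability, all directions in the first iteration satisfy $\operatorname{Tr}(BU_k)\ge c$. Independently, the initial state of the first rollout has squared norm at least $\bar c/\eta$ with probability at least $e^{-\bar c'/\eta}$.

All empirical costs are non-negative, and $\hat C_1\gtrsim\|x_0\|^2$. For large $\bar c$, these two events therefore give $\operatorname{Tr}(A_{K_1})<-n_x$, so $K_1\notin\mathcal S$. ∎

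### A.8. Proof of Theorem 4.9

*Step 1 (models with a large gradient).* Choose an orthonormal state basis whose first vector $\mathbf e_1$ satisfies $v:=B^\top\mathbf e_1\ne0$. Define the model $\theta^\circ=[A^\circ,B^\circ]$ by

$$B^\circ=(1,\dots,1)^\top v^\top,\qquad A^\circ+B^\circ K_0=\operatorname{diag}(1,\tfrac12,\dots,\tfrac1{n_x}).$$

This model is controllable. Near $(\theta^\circ,K_0)$, formula (A.1) holds with $h$ and $\omega$ jointly analytic in the model and the gain. At this point $\nabla_K\omega=v\mathbf e_1^\top$, so $\operatorname{Tr}(B\nabla_K\omega)=\|v\|^2>0$.

Consequently, if $\hat\theta_0$ is near $\theta^\circ$ and $\omega=\omega(\hat\theta_0,K_0)<1$, then $\operatorname{Tr}(B\hat g_0)\ge c/(1-\omega)^2$. If also $1-\omega<c'\sqrt\eta$ for a small $c'$, then $\operatorname{Tr}(A_{K_1})<-n_x$ and $\tau=1$.

*Step 2 (probability of these models).* By controllability, any regressor $(x,u)$ can be produced within $n_x+1$ steps. Hence $\theta^\circ$ has a noise-free trajectory of length $t_0$ with an invertible regressor Gram matrix.

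Keep the initial state and inputs of this trajectory fixed, and vary the model. This gives a smooth right inverse of the least-squares map, which is therefore a submersion at this trajectory. Since $\nabla_\theta\omega\ne0$, the map from the data to $\omega(\hat\theta_0,K_0)$ has a nonzero gradient there. The actual data have a continuous, positive density. The event in Step 1 thus has probability at least $c\sqrt\eta$.

*Step 3 (off-policy, late iterations).* The data now form a stable Gaussian autoregression that does not depend on $\eta$. Let $H_i$ be the regressor Gram matrix. The entries of $H_i/(t_0+i)$, and of the normalized noise–regressor cross-product, are Gaussian quadratic forms. Their matrices have operator norm $O(1/i)$ and Frobenius norm $O(i^{-1/2})$, and their means tend to a positive definite matrix and to zero, respectively.

The Hanson–Wright inequality [15, Theorem 6.2.1] therefore gives $\mathbb P(\|\hat\theta_i-[A,B]\|>\vartheta)\le\bar c\,e^{-ci}$ for each fixed $\vartheta>0$. Put $m:=\lceil\log^2(1/\eta)\rceil$. With probability at least $1-\eta$, all estimates from time $m$ on have error at most $\vartheta$.

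Fix $J_0>C(K_0)$. For small $\vartheta$, the gradient errors are then uniformly small on the compact set $\mathcal S(J_0')$. Step 1 of the proof of Theorem 3.2, applied pathwise with $W_i=0$, shows that the iterates never leave this set if $K_m\in\mathcal S(J_0)$.

*Step 4 (off-policy, early iterations).* For a model $\theta'=[A',B']$, let

$$\pi(\theta',K):=\det\big(I-(A'+B'K)\otimes(A'+B'K)\big).$$

By Cramer's rule for the Lyapunov equation, the model gradient is a polynomial in $(\theta',K)$ divided by $\pi^2$.

Both $\det H_i$ and $(\det H_i)^{2n_x^2}\pi(\hat\theta_i,K_0)$ are polynomials in the Gaussian data, of degree at most some $k$ independent of $i$. Their $L^2$ norms are bounded below uniformly in $i$. For large $i$, this follows from Step 3. For each fixed $i$, they are nonzero, as the trajectories of Step 2 for nearby models with $\omega<1$ show.

The Carbery–Wright inequality [14] states that $\mathbb P(|P|\le x\|P\|_{L^2})\lesssim kx^{1/k}$ for every nonzero Gaussian polynomial $P$ of degree at most $k$. Fix a small $\epsilon>0$. Outside an event of probability $O(m\eta^{\epsilon/k}+\eta)$, both polynomials have modulus at least $\eta^\epsilon$ for all $i\le m$, and the data are bounded by a power of $\log(1/\eta)$. Then

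$$\|\hat\theta_i\|\le\eta^{-2\epsilon},\qquad|\pi(\hat\theta_i,K_0)|\ge\eta^{2\epsilon}.$$

For small enough $\epsilon$, these bounds give $\|\hat g_i\|\le\eta^{-1/4}$ whenever $\|K_i-K_0\|\le\eta^{1/2}$. Since $m\eta^{3/4}\le\eta^{1/2}$, induction keeps $K_0,\dots,K_m$ in this ball. Together with Step 3, this proves the upper bound. ∎

## References

[1] B. Song, S. Weissmann, M. Staudigl and A. Iannelli, *Biased stochastic gradient descent under local geometry, with application to data-driven LQR*, arXiv:2602.18933, 2026.

[2] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, *Global convergence of policy gradient methods for the linear quadratic regulator*, ICML, 2018.

[3] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett and M. Wainwright, *Derivative-free methods for policy optimization: Guarantees for linear quadratic systems*, J. Mach. Learn. Res., 21, 2020.

[4] A. Neshaei Moghaddam, A. Olshevsky and B. Gharesifard, *Sample complexity of the linear quadratic regulator: A reinforcement learning lens*, J. Mach. Learn. Res., 26, 2025.

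[5] Y. Li and C. Xie, *(Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator*, arXiv:2609.19712, 2026.

[6] L. Cui, Z.-P. Jiang and E. D. Sontag, *Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem*, Systems Control Lett., 188, 2024.

[7] S. Weissmann, S. Klein, W. Azizian and L. Döring, *Almost sure convergence of stochastic gradient methods under gradient domination*, Trans. Mach. Learn. Res., 2025.

[8] V. S. Borkar, *On the lock-in probability of stochastic approximation*, Combin. Probab. Comput., 11, 2002.

[9] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[10] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, *What is the long-run distribution of stochastic gradient descent? A large deviations analysis*, ICML, 2024.

[11] P. Imkeller, I. Pavlyukevich and T. Wetzel, *First exit times for Lévy-driven diffusions with exponentially light jumps*, Ann. Probab., 37, 2009.

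[12] G. O. Roberts and R. L. Tweedie, *Exponential convergence of Langevin distributions and their discrete approximations*, Bernoulli, 2, 1996.

[13] B. Hajek, *Hitting-time and occupation-time bounds implied by drift analysis with applications*, Adv. Appl. Probab., 14, 1982.

[14] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8, 2001.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
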